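\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title[Completions in log-linear models via minimal mass]{Completions in log-linear models\\ via minimal total mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the log-linear model of a non-negative integer matrix $A$ with equal positive column sums, and a set $E$ of observed coordinates with $|E|=\rank A_E=\rank A-1$. Cai, Recke, and Yahl proved that a completable observation with non-zero coordinates has one or two completions to the model. They also determined which case occurs and described the boundary of the completable region. We give a short, self-contained proof of these results. Adding one coordinate to $E$ parametrizes all non-negative completions of such an observation to the toric variety. Their total mass is a function of one variable with a single minimum, and the results follow by comparing this minimum with $1$.

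\medskip
\noindent\textbf{Keywords:} Log-linear model, toric variety, completion, completable region

\noindent\textbf{MSC2020 subject classification:} Primary: 62R01, Secondary: 14M25, 14P10
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a distribution on the states $[n]=\{1,\dotsc,n\}$ belongs to a known statistical model $\M$, but that only the probabilities of the states in a subset $E\subseteq[n]$ are available. Write $\pi_E:\R^n\to\R^E$ for the coordinate projection. A \textit{completion} to $\M$ of a \textit{partial observation} $y\in\R^E$ is a point $p\in\M$ with $\pi_E(p)=y$. The two basic questions are what the \textit{completable region} $\pi_E(\M)$ looks like, and how many completions its points have.

These questions were studied for the independence model of two random variables by Kubjas and Rosen \cite{KR17}, and for several random variables in \cite{KKKR17}. Cai, Recke, and Yahl \cite{CRY24} treated the log-linear model $\M_A$ of a matrix $A$ with equal column sums, assuming that $|E|=\rank A_E=\rank A-1$. They showed that a completable observation with non-zero coordinates has two completions if it lies in the interior of the completable region and $E$ lies in no proper facial set of $A$, and that it has one completion otherwise \cite[Theorems 4.13 and 4.16]{CRY24}. They also identified the points of the model that map to the boundary of the region \cite[Theorem 4.11]{CRY24}.

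Both counts already occur for two independent binary variables; compare \cite[Example 2.1]{KR17}. Suppose we observe positive values $x$ and $w$, either in the first row or on the diagonal of the $2\times2$ table. The non-negative rank one tables extending these data are, respectively,
\[
\begin{pmatrix} x & w\\ t & tw/x\end{pmatrix}\ \text{ with } t\ge0,
\qquad\text{and}\qquad
\begin{pmatrix} x & xw/t\\ t & w\end{pmatrix}\ \text{ with } t>0.
\]
In the first family, the sum of the entries increases from its minimum $x+w$ at the endpoint $t=0$. In the second, it falls from infinity to its minimum $(\sqrt x+\sqrt w)^2$ and then rises again. A completion is a table with sum $1$. So there is none if the minimum exceeds $1$, and there is one if the minimum equals $1$. If the minimum is below $1$, the first family contains one completion and the second contains two.

Our contribution is to prove the three theorems of \cite{CRY24}, under their original hypotheses, by this same argument. They appear below as Theorem~\ref{thm:region} and Theorem~\ref{thm:count}. The original proof draws on the moment map and on the description of the supports of points of a toric variety from \cite{GMS06}. It finds interior points by locally inverting the projection. It then makes separate estimates for the two kinds of boundary point, for uniqueness over each kind, and for the upper bound of two. We replace these steps by one parametrization, which includes the completions with zero coordinates (Proposition~\ref{prop:param}), and one monotonicity statement (Lemma~\ref{lem:mass}). Only linear algebra and calculus are needed. The proof also gives a test for completability of a positive observation: its minimal mass must be at most $1$.

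Several of the ingredients have appeared before. Minimizing a total mass and comparing it with $1$ is the method of \cite[Theorems 2.2 and 3.1]{KR17} for rank one matrices. Our vector $\nu$ and the scaling argument at the boundary come from \cite[Section 4]{CRY24}. Our mass function is, up to a change of variable and an additive constant, the Laurent polynomial used in the proof of \cite[Theorem 4.16]{CRY24} to obtain a second completion from a given one. The difference here is that we write this function in terms of the observation alone, so that it governs the entire problem. Monomial changes of coordinates are standard in fewnomial theory \cite{LRW03,MR23}, and the monotonicity we use is the convexity in logarithmic coordinates familiar from geometric programming \cite{DPZ67}.

Section~\ref{sec:toric} contains the definitions. We parametrize the completions to the non-negative toric variety in Section~\ref{sec:param} and prove the theorems in Section~\ref{sec:model}. Section~\ref{sec:region} computes the minimal mass in two special cases.

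\section{Toric Varieties and Log-Linear Models}\label{sec:toric}

Throughout, $A\in\mathbb{Z}_{\ge0}^{k\times n}$ is a matrix whose columns $a_1,\dotsc,a_n$ all have the same positive sum. The \textit{toric variety} $X_A\subseteq\mathbb{C}^n$ is the Zariski closure of the image of the monomial map
\[
\varphi^A:\mathbb{C}^k\to\mathbb{C}^n,\qquad \varphi^A(\theta)=(\theta^{a_1},\dotsc,\theta^{a_n}).
\]
Put $X_A^{\ge0}=X_A\cap\R^n_{\ge0}$ and $X_A^{>0}=X_A\cap\R^n_{>0}$.

\begin{definition}
The \textit{log-linear model} of $A$ is $\M_A=\{p\in X_A^{\ge0}:\sum_i p_i=1\}$. We write $\M_A^{>0}=\M_A\cap\R^n_{>0}$ and $\partial\M_A=\M_A\setminus\M_A^{>0}$.
\end{definition}

\begin{definition}
A subset of $[n]$ is a \textit{facial set} if it is the set of zero coordinates of a non-negative vector in $\im A^T\subseteq\R^n$. It is \textit{proper} if it differs from $[n]$.
\end{definition}

We use two immediate consequences of the definition of $X_A$. First, $X_A$ is closed in the Euclidean topology, so $\M_A$ is compact. Second, if $u,w\in\mathbb{Z}^n_{\ge0}$ satisfy $Au=Aw$, then the binomial equation $p^u=p^w$ holds on the image of $\varphi^A$, and therefore on $X_A$.

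\section{Completion to the Non-negative Toric Variety}\label{sec:param}

Let $A_E$ be the submatrix of $A$ with columns indexed by $E$. From now on we assume that
\[
|E|=\rank A_E=\rank A-1.
\]
Fix an index $j$ such that the columns indexed by $E\cup\{j\}$ form a basis of the column space of $A$, and expand every column in this basis:
\begin{equation}\label{eq:basis}
a_i=\sum_{e\in E}b_{ie}a_e+\nu_ia_j,\qquad b_i\in\mathbb{Q}^E,\quad \nu_i\in\mathbb{Q}.
\end{equation}
The vector $\nu=(\nu_1,\dotsc,\nu_n)$ vanishes on $E$ and has $\nu_j=1$.

\begin{lemma}\label{lem:facial}
The vector $\nu$ spans $\im A^T\cap\ker\pi_E$. The set $E$ is contained in a proper facial set if and only if $\nu\ge0$.
\end{lemma}
\begin{proof}
If $A^Tv$ vanishes on $E$, then \eqref{eq:basis} gives $A^Tv=(v^Ta_j)\nu$. By linear independence, there is such a $v$ with $v^Ta_j=1$. This proves the first claim. Hence $E$ lies in a proper facial set exactly when some non-zero multiple of $\nu$ is non-negative. As $\nu_j=1$, this means $\nu\ge0$.
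\end{proof}

Set $T=[0,\infty)$ if $\nu\ge0$, and $T=(0,\infty)$ otherwise. For $y\in\R^E_{>0}$ and $t\in T$, define
\[
\psi(y,t)=(y^{b_1}t^{\nu_1},\dotsc,y^{b_n}t^{\nu_n}),
\]
where $y^{b_i}=\prod_{e\in E}y_e^{b_{ie}}$ and $0^0=1$. This point projects to $y$, and its $j$-th coordinate is $t$. Summing the entries on both sides of \eqref{eq:basis} gives $\sum_e b_{ie}+\nu_i=1$, so
\begin{equation}\label{eq:homog}
\psi(\lambda y,\lambda t)=\lambda\,\psi(y,t)\qquad\text{for all }\lambda>0.
\end{equation}

\begin{proposition}\label{prop:param}
For $y\in\R^E_{>0}$, the map $t\mapsto\psi(y,t)$ is a bijection from $T$ onto the set of completions of $y$ to $X_A^{\ge0}$.
\end{proposition}
\begin{proof}
Let $t>0$. By linear independence, there is $v\in\R^k$ with $v^Ta_j=\log t$ and $v^Ta_e=\log y_e$ for all $e\in E$. Then \eqref{eq:basis} gives $\psi(y,t)=\varphi^A(\exp v)\in X_A$, where the exponential is taken coordinate-wise. If $0\in T$, then letting $t\to0$ shows that $\psi(y,0)\in X_A$ as well.

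Conversely, let $p\in X_A^{\ge0}$ be a completion of $y$, and put $t=p_j$. Clear denominators in \eqref{eq:basis} and move the negative terms to the other side. This yields a binomial equation satisfied by $p$. After taking non-negative roots and dividing by powers of the $y_e$, it reads
\[
p_i=y^{b_i}t^{\nu_i}\quad\text{if }\nu_i\ge0,
\qquad\qquad
p_i\,t^{-\nu_i}=y^{b_i}\quad\text{if }\nu_i<0.
\]
If some $\nu_i$ is negative, the second equation forces $t>0$. Thus $t\in T$ and $p=\psi(y,t)$. Finally, the map is injective because $t$ is a coordinate of $\psi(y,t)$.
\end{proof}

\section{Completion to the Log-Linear Model}\label{sec:model}

By Proposition~\ref{prop:param}, the completions of $y\in\R^E_{>0}$ to $\M_A$ correspond to the solutions $t\in T$ of the equation $S(y,t)=1$, where
\[
S(y,t)=\sum_{i=1}^n y^{b_i}t^{\nu_i}
\]
is the total mass of $\psi(y,t)$. For $t>0$ we have
\begin{equation}\label{eq:deriv}
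t\,\partial_tS(y,t)=\sum_{i=1}^n\nu_i\,y^{b_i}t^{\nu_i}=\nu^T\psi(y,t).
\end{equation}

\begin{lemma}\label{lem:mass}
Let $y\in\R^E_{>0}$. Then $S(y,t)\to\infty$ as $t\to\infty$, and there is $\tau(y)\in T$ such that $\partial_tS(y,t)$ has the sign of $t-\tau(y)$ for all $t>0$. Moreover:
\begin{enumerate}
\item[1.] If $E$ is contained in a proper facial set, then $\tau(y)=0$.
\item[2.] Otherwise $\tau(y)>0$, and $S(y,t)\to\infty$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $j$-th term of $S$ is $t$, which gives the first limit. By Lemma~\ref{lem:facial}, the two cases are $\nu\ge0$ and $\nu\not\ge0$. If $\nu\ge0$, then \eqref{eq:deriv} is positive and we take $\tau(y)=0$. Otherwise, $S$ has a term with a negative exponent and tends to infinity as $t\to0$. It therefore has a minimum at some $\tau(y)>0$, where \eqref{eq:deriv} vanishes. Each term $\nu_iy^{b_i}t^{\nu_i}$ with $\nu_i\ne0$ is strictly increasing in $t$, whatever the sign of $\nu_i$. So \eqref{eq:deriv} has the sign of $t-\tau(y)$.
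\end{proof}

Define the \textit{minimal mass} of $y\in\R^E_{>0}$ by
\[
m(y)=\min_{t\in T}S(y,t).
\]
By Lemma~\ref{lem:mass}, the continuous function $S(y,\cdot)$ attains this minimum only at $\tau(y)$, and its range is $[m(y),\infty)$. By \eqref{eq:homog}, we have $m(\lambda y)=\lambda m(y)$ for $\lambda>0$.

\subsection{The Singular Locus}
Proposition~\ref{prop:param} exhibits $X_A^{>0}$ as the graph of a smooth map, with coordinates $(y,t)\in\R^E_{>0}\times\R_{>0}$. In these coordinates $\M_A^{>0}$ is the level set $S=1$. It is a smooth hypersurface, since \eqref{eq:homog} shows that $S$ has non-zero radial derivative. As in \cite{CRY24}, the \textit{singular locus} $B_{A,E}$ is the set of points at which the differential of $\pi_E:\M_A^{>0}\to\R^E$ has less than its maximal rank.

\begin{proposition}\label{prop:singular}
A point $\psi(y,t)\in\M_A^{>0}$ lies in $B_{A,E}$ if and only if $t=\tau(y)$. Equivalently, $B_{A,E}=\{p\in\M_A^{>0}:\nu^Tp=0\}$.
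\end{proposition}
\begin{proof}
The projection forgets $t$, so it is injective on the tangent space $\ker dS$ exactly when $\partial_tS\ne0$. This happens somewhere on $\M_A^{>0}$: take any $(y,t)$ with $t>\tau(y)$ and rescale it to have mass $1$, which does not change $\partial_tS$. Hence $B_{A,E}$ is defined by $\partial_tS=0$. Now apply Lemma~\ref{lem:mass} and \eqref{eq:deriv}.
\end{proof}

\subsection{The Completable Region and Its Boundary}
The minimal mass locates a positive observation relative to the completable region. The second part of the next theorem is \cite[Theorem 4.11]{CRY24}.

\begin{theorem}\label{thm:region}
Assume that $|E|=\rank A_E=\rank A-1$.
\begin{enumerate}
\item[1.] A point $y\in\R^E_{>0}$ lies in the interior of $\pi_E(\M_A)$ if $m(y)<1$, on its boundary if $m(y)=1$, and outside it if $m(y)>1$.
\item[2.] The boundary and the interior of the completable region are
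\[
\partial\pi_E(\M_A)=\pi_E(\partial\M_A)\cup\pi_E(B_{A,E}),
\qquad
\interior(\pi_E(\M_A))=\pi_E(\M_A^{>0}\setminus B_{A,E}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{1.} As $S(y,\cdot)$ has range $[m(y),\infty)$, the point $y$ is completable exactly when $m(y)\le1$. If $m(y)<1$, then $m(y')\le S(y',\tau(y))<1$ for all $y'$ near $y$, so $y$ is an interior point. If $m(y)=1$, then $m(\lambda y)>1$ for all $\lambda>1$, so $y$ is a boundary point.

\textit{2.} The completable region is compact, so it contains its boundary. It is therefore enough to show that, for $p\in\M_A$ and $y=\pi_E(p)$,
\[
y\in\partial\pi_E(\M_A)\quad\Longleftrightarrow\quad p\in\partial\M_A\cup B_{A,E}.
\]
If $y$ has a zero coordinate, both sides hold, since the region lies in $\R^E_{\ge0}$. Otherwise $p=\psi(y,t)$ with $S(y,t)=1$, and by the first part the left side says that $t=\tau(y)$. If $t>0$, then $p\in\M_A^{>0}$ and the equivalence is Proposition~\ref{prop:singular}. If $t=0$, then $p\in\partial\M_A$, and $\tau(y)=0$ because $\nu\ge0$. So again both sides hold.
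\end{proof}

\subsection{Counting Completions}
It remains to count the solutions of $S(y,t)=1$. The two parts of the following statement are \cite[Theorems 4.13 and 4.16]{CRY24}. Note that interior points of the completable region automatically have non-zero coordinates.

\begin{theorem}\label{thm:count}
Assume that $|E|=\rank A_E=\rank A-1$, and let $y\in\pi_E(\M_A)$ have non-zero coordinates.
\begin{enumerate}
\item[1.] If $y$ is on the boundary of $\pi_E(\M_A)$, it has exactly one completion to $\M_A$. This completion lies in $\partial\M_A$ if $E$ is contained in a proper facial set, and in $B_{A,E}$ otherwise.
\item[2.] If $y$ is in the interior of $\pi_E(\M_A)$, it has exactly one completion to $\M_A$ if $E$ is contained in a proper facial set, and exactly two otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\tau=\tau(y)$. By Lemma~\ref{lem:mass}, $\tau=0$ exactly when $E$ lies in a proper facial set.

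\textit{1.} Here $m(y)=1$, so the only completion is $\psi(y,\tau)$. It lies in $\partial\M_A$ if $\tau=0$, and in $B_{A,E}$ if $\tau>0$ by Proposition~\ref{prop:singular}.

\textit{2.} Here $m(y)<1$. By Lemma~\ref{lem:mass}, the function $S(y,\cdot)$ increases strictly from $m(y)$ to $\infty$ on $(\tau,\infty)$. If $\tau>0$, it also decreases strictly from $\infty$ to $m(y)$ on $(0,\tau)$. It takes the value $1$ exactly once on each of these intervals, and nowhere else.
\end{proof}

\section{Computing the Completable Region}\label{sec:region}

By Theorem~\ref{thm:region}, the positive part of the completable region is given by the single inequality $m(y)\le1$. We close with two cases in which $m$ has a closed form.

If $E$ is contained in a proper facial set $F$, then $F=\{i:\nu_i=0\}$ by Lemma~\ref{lem:facial}, and
\[
m(y)=S(y,0)=\sum_{i\in F}y^{b_i}.
\]
Suppose instead that the non-zero entries of $\nu$ take exactly two values, $1$ and $-r<0$. Collecting terms gives $S=c_0+c_+t+c_-t^{-r}$, with coefficients depending on $y$. Solving $\partial_tS=0$ yields $\tau(y)^{r+1}=rc_-/c_+$, and so
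\begin{equation}\label{eq:twovalues}
m(y)=c_0+(r+1)\bigl((c_+/r)^r\,c_-\bigr)^{1/(r+1)}.
\end{equation}

\begin{example}
Take the data of \cite[Example 4.6]{CRY24},
\[
A=\begin{pmatrix}4&0&0&2&1\\0&4&0&1&2\\0&0&4&1&1\end{pmatrix},\qquad E=\{4,5\},
\]
and choose $j=1$. Then $a_2=-4a_4+4a_5+a_1$ and $a_3=8a_4-4a_5-3a_1$. For $y=(u,v)$ we get
\[
\psi(y,t)=\Bigl(t,\ \frac{v^4}{u^4}\,t,\ \frac{u^8}{v^4}\,t^{-3},\ u,\ v\Bigr).
\]
By \eqref{eq:twovalues} with $r=3$, a positive observation $(u,v)$ is completable if and only if
\[
u+v+\frac{4}{uv}\Bigl(\frac{u^4+v^4}{3}\Bigr)^{3/4}\le1.
\]
It has one completion when equality holds, and two when the inequality is strict.
\end{example}

\end{document}
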